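# The Worst-Case Effect of a Constant Data Shift on Gaussian RBF Models with Equal Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuation method of Pulkkinen, Mäkelä and Karmitsa for minimizing a Gaussian radial basis function (RBF) model needs a sign condition on the weights. The condition is enforced by adding a constant to the interpolated data. Gaussian interpolation does not reproduce constants, so this step deforms the model. In this paper, the largest deformation per unit shift is bounded from both sides, for $n$ arbitrary points and a common shape parameter. In every dimension $d\ge3$ it is of exact order $\sqrt n$. In the plane it lies between constant multiples of $\sqrt n/\log^2n$ and $\sqrt n$. On the line it is bounded by an absolute constant. The same orders hold for the worst-case loss in model value, per unit shift, caused by minimizing the shifted model exactly. The lower bounds in fixed dimension come from a tree of nearly coincident points placed on a sparse grid.

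**Keywords:** global optimization; radial basis function; Gaussian interpolation; reproduction of constants; lower bound; total positivity; Fock space

## 1 Introduction

Model-based optimization methods replace an expensive objective function by an interpolant, and radial basis functions are a common choice for this purpose [3]. Let $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ consist of distinct points. The *Gaussian RBF model* of data $\mathbf F\in\mathbb R^n$ with shape parameter $\gamma>0$ is

$$m(x)=\sum_{i=1}^n w_i\exp\left(-\frac{\|x-p_i\|^2}{\gamma^2}\right),\qquad \mathbf{\Phi w}=\mathbf F,\tag{1}$$

where $\Phi_{ij}=\exp(-\|p_i-p_j\|^2/\gamma^2)$.

Pulkkinen, Mäkelä and Karmitsa [10] minimize such a model by smoothing it and then tracing a minimizer as the smoothing is removed. For the model (1), their convexity theorem requires $\sum_iw_i<0$. They show that this can be arranged by adding a constant $c$ to all data values [10, Theorem 4.1], and they regard the change as inessential. The shifted model, however, is

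$$\tilde m=m+c\,s_P,\tag{2}$$

where $s_P$ is the interpolant of the constant $1$. It differs from $m+c$ by $c(s_P-1)$. How far the theory of [10] extends to arbitrary data therefore depends on

$$E(P)=\sup_{x\in\mathbb R^d}|s_P(x)-1|,\qquad E_d(n)=\sup_{P\subset\mathbb R^d,\ 1\le|P|\le n}E(P).$$

By scaling, $E_d(n)$ does not depend on $\gamma$. We prove that, with absolute constants $c_0,C>0$ and for all sufficiently large $n$,

$$\begin{aligned}
E_1(n)&\le C,\\
c_0\frac{\sqrt n}{\log^2n}\le E_2(n)&\le\frac{1+\sqrt{n+1}}2,\\
c_0\sqrt n\le E_d(n)&\le\frac{1+\sqrt{n+1}}2,\qquad d\ge3.
\end{aligned}\tag{3}$$

The lower bounds are attained in the convex hull of $P$, with either sign of $s_P-1$. Thus, a bound on the effect of the shift that is independent of $n$ exists for $d=1$, the dimension of the experiments in [10], and for no other $d$.

The standard error estimate for kernel interpolation says nothing about $s_P$, because nonzero constants do not belong to the native space of the Gaussian [2, 12]. Yarotsky [14] proved convergence for functions analytic in a large enough domain, including constants, when the points are arbitrary but lie in a fixed interval. His constants depend on that interval. Further difficulties of Gaussian interpolation are studied in [6, 9].

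The closest earlier result is an inequality of Vybíral [13], from which the upper bound of order $\sqrt n$ follows in a few lines. The main contributions here are the lower bounds in fixed dimension and the bound on the line, neither of which we have found in the literature. The contrast between the line and the plane has an analogue for spline projections, where Shadrin's knot-independent bound [11] fails on triangulations [8].

Section 2 relates $E(P)$ to minimization and gives the general upper bound. The line is treated in Section 3, and the lower bounds are constructed in Section 4. Section 5 lists the remaining questions. Four technical lemmata are proved in Appendix A.

## 2 The Interpolant of a Constant

We first show that $E(P)$ measures, within a factor of two, what can be lost by minimizing $\tilde m$ in place of $m$. We then bound $E(P)$ in terms of $n$ alone.

**Definition 2.1.** *A pair $(\mathbf F,c)$ is* admissible *if the weights of $m$ have a nonnegative sum and those of $\tilde m$ have a negative sum.*

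For an admissible pair we have $c<0$, since $\mathbf\Phi^{-1}$ is positive definite. The function $\tilde m$ has a negative integral and vanishes at infinity, so it has a global minimizer $\tilde x$.

**Proposition 2.1.** *With the supremum on the left taken over all admissible pairs and all global minimizers $\tilde x$ of $\tilde m$,*

$$\sup\frac{m(\tilde x)-\inf m}{|c|}=\sup s_P-\inf s_P\in[E(P),2E(P)].$$

*Proof.* The inequality $\tilde m(\tilde x)\le\tilde m(y)$ gives $m(\tilde x)-m(y)\le|c|(s_P(\tilde x)-s_P(y))$ for every $y$. Conversely, take $\mathbf F=(1,\dots,1)^T$ and $c<-1$. Then $m=s_P$, and $\tilde x$ maximizes $s_P$. Letting $c\to-1$ proves the equality. The inclusion holds because $s_P$ takes the value $1$. □

From now on $\gamma^2=2$, and $C$ denotes an absolute constant whose value may vary. Let $H$ be the reproducing kernel Hilbert space of $K(x,y)=e^{-\|x-y\|^2/2}$, and put $\varphi_x=K(\cdot,x)$. Then $\|\varphi_x\|=1$ and $f(x)=\langle f,\varphi_x\rangle$. Let $V_P=\operatorname{span}\{\varphi_p:p\in P\}$, and let $\Pi_P$ be the orthogonal projection onto $V_P$.

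The *mass* of an integrable function is $M(f)=(2\pi)^{-d/2}\int f$, so that $M(\varphi_x)=1$. The coefficient vector of $\Pi_P\varphi_x$ is $\mathbf\Phi^{-1}(K(p_i,x))_i$. Hence

$$s_P(x)=M(\Pi_P\varphi_x).\tag{4}$$

**Lemma 2.1** (Vybíral [13, Corollary 2])**.** *If $(R_{ij})$ is a real positive semidefinite $n\times n$ matrix with unit diagonal, then $(R_{ij}^2-1/n)$ is positive semidefinite.*

The choice $R_{ij}=e^{-\|p_i-p_j\|^2/4}$ yields

$$|M(f)|\le\sqrt{|P|}\,\|f\|,\qquad f\in V_P.\tag{5}$$

**Theorem 2.1.** *For every $n$-point set $P\subset\mathbb R^d$ and every $x\in\mathbb R^d$,*

$$\left|s_P(x)-\tfrac12\right|\le\tfrac12\sqrt{n+1}.$$

*If $d\ge n-1\ge1$, there is such a set with $s_P>\frac12\sqrt n$ at its centroid.*

*Proof.* The vector $(\Pi_P-\frac12I)\varphi_x$ lies in $V_{P\cup\{x\}}$. Its norm is $\frac12$ and its mass is $s_P(x)-\frac12$, so (5) gives the first claim.

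For the second claim, take a regular simplex with edge length $a$, where $e^{-a^2/2}=1/n$. All weights of $s_P$ equal $n/(2n-1)>\frac12$. The squared circumradius is less than $a^2/2$, so each Gaussian exceeds $n^{-1/2}$ at the centroid. □

**Remark 2.1.** Unequal shape parameters, which are allowed in [10], admit no bound even for three points on the line. Take the points $-1,0,1$. Let the outer Gaussians have the value $a=3/4$ at distance one from their centers, and let the middle one have the value $b$. The outer weights of the interpolant of $1$ are $(1-b)/(1+a^4-2ab)$, which diverges as $b\to337/384$. The three limiting Gaussians are linearly independent on $[-1,1]$, so the interpolants are unbounded there.

## 3 A Uniform Bound on the Line

In this section $d=1$. We show that the constant function obeys the usual native space error estimate, up to an absolute factor, although it does not belong to $H$.

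### 3.1 Correlations of Residuals

Define the *residual*, the *power function* and the *residual kernel* by

$$r_t=(I-\Pi_P)\varphi_t,\qquad\delta_P(t)=\|r_t\|,\qquad K_P(x,t)=\langle r_x,r_t\rangle=r_x(t).$$

**Definition 3.1.** *Let $\omega(t)=\prod_{p\in P}(t-p)$ and $\dot\varphi_t=\partial\varphi_t/\partial t$. For $t\notin P$, let $u_t$ be the unit vector in the direction of $r_t/\omega(t)$. For $t\in P$, let it be the unit vector in the direction of $(I-\Pi_P)\dot\varphi_t/\omega'(t)$. Put $\rho(x,y)=\langle u_x,u_y\rangle$.*

Gaussians with distinct centers and their first derivatives are linearly independent. Hence $u_t$ is well defined, and it is continuous in $t$. If $f\in H$ vanishes on $P$ and $t\notin P$, then

$$\langle f,u_t\rangle=\operatorname{sgn}\omega(t)\,\frac{f(t)}{\delta_P(t)}.\tag{6}$$

**Lemma 3.1.** *If $x\le t\le y$, then $0\le\rho(x,y)\le\rho(x,t)\rho(t,y)$.*

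*Proof.* By continuity, we may assume that $x<t<y$ and that none of these points is in $P$. The number $K_P(x,y)\det\mathbf\Phi$ is the determinant of $K$ with rows $p_1,\dots,p_n,x$ and columns $p_1,\dots,p_n,y$. The Gaussian kernel is strictly totally positive [4], which means that such determinants are positive when both lists are increasing. Sorting the lists shows that $K_P(x,y)$ has the sign of $\omega(x)\omega(y)$. Thus $\rho(x,y)>0$.

The same rule, applied to $P\cup\{t\}$, shows that

$$K_{P\cup\{t\}}(x,y)=K_P(x,y)-\frac{K_P(x,t)K_P(t,y)}{K_P(t,t)}$$

has the opposite sign. After normalization, this is the second inequality. □

### 3.2 Decay of Correlations

We use the Fock space description of the complexification of $H$ (see [15]). Let $A$ be area measure on $\mathbb C$ divided by $\pi$. The elements of $H$ are the restrictions to $\mathbb R$ of the functions

$$f(z)=f^\circ(z)e^{-|z|^2/2},\qquad f^\circ\text{ entire},\qquad\|f\|^2=\int_{\mathbb C}|f|^2\,dA<\infty.$$

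For $\lambda\in\mathbb C$ we have $f(\lambda)=\langle f,\varphi_\lambda\rangle$, where $\varphi_\lambda$ is the unit vector with $\varphi_\lambda^\circ(z)=e^{z\bar\lambda-|\lambda|^2/2}$. In particular, $|f(\lambda)|\le\|f\|$.

The definitions of $r_\lambda$ and $\delta_P(\lambda)$ extend to complex $\lambda$. They give $r_\lambda(\lambda)=\delta_P(\lambda)^2$ and $|r_\lambda(z)|=|r_z(\lambda)|\le1$. Summation over an orthonormal basis of $V_P$ gives

$$\int_{\mathbb C}(1-\delta_P^2)\,dA=|P|.\tag{7}$$

**Lemma 3.2.** *There is an absolute constant $L_0$ with the following property. Let $Q\subset\mathbb R$ be finite and disjoint from $[x,y]$, where $L=y-x\ge L_0$. If $\delta_Q(x),\delta_Q(y)\ge e^{-L^2/256}$, then $\delta_Q(\lambda)^2\ge3/4$ throughout the strip $|\operatorname{Re}\lambda-(x+y)/2|\le L/8$.*

*Proof.* See Appendix A. □

**Lemma 3.3.** *There are absolute constants $L_1$ and $\rho_1<1$ such that $\rho(x,y)\le\rho_1$ whenever $L=y-x\ge L_1$ and $\delta_P(x),\delta_P(y)\ge e^{-L^2/256}$.*

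*Proof.* Assume that $L\ge\max\{L_0,8\}$. Translate so that $x=0$, and write $u=u_0$. We first find a large set on which $\delta_P\ge1/2$.

The function $u^\circ$ vanishes on $P$ and satisfies $|u^\circ(0)|=\delta_P(0)$ and $|u^\circ(z)|\le e^{|z|^2/2}$. Jensen's formula on the circle $|z|=eL$ gives

$$|P\cap[x,y]|\le e^2L^2/2+L^2/256\le4L^2.$$

Let $Q=P\setminus[x,y]$. Then $\delta_Q\ge\delta_P$, so Lemma 3.2 applies. By (7), we have $\int(\delta_Q^2-\delta_P^2)\,dA\le4L^2$. The part of the strip where $\delta_P<1/2$ therefore has measure at most $8L^2$. The part where $|\operatorname{Im}\lambda|\le60L$ has measure $30L^2/\pi>9L^2$. Consequently, the latter contains a set $S$ with $A(S)=L^2$ on which $\delta_P\ge1/2$.

Next, define

$$v(z)=\frac1{L^2}\int_S\frac{u(z)-u(\lambda)\delta_P(\lambda)^{-2}r_\lambda(z)}{z-\lambda}\,dA(\lambda).$$

The numerator vanishes at $z=\lambda$ and on $P$, and $\lambda\notin P$. Hence $v(z)e^{|z|^2/2}$ is entire and vanishes on $P$. Write $v=hu-g$, where

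$$h(z)=\frac1{L^2}\int_S\frac{dA(\lambda)}{z-\lambda},\qquad|g(z)|\le\frac4{L^2}\int_S\frac{|u(\lambda)|\,|r_\lambda(z)|}{|z-\lambda|}\,dA(\lambda).$$

Comparison of $S$ with the disc of radius $L$ about $z$ gives $|h|\le2/L$. In the bound for $g$, the region $|z-\lambda|<1$ contributes at most $8/L^2$ to the norm in $L^2(A)$, by Young's convolution inequality. The remaining region contributes at most $4L^{-2}\int_S|u|\,dA\le4/L$, by Minkowski's inequality. Thus $v\in H$ and $\|v\|\le7/L$.

For $t\in\{x,y\}$ and $\lambda\in S$ we have $|t-\lambda|\ge3L/8$. The Cauchy–Schwarz inequality then gives $|g(t)|\le11L^{-3}\delta_P(t)$. By (6),

$$|\langle v,u_t\rangle-h(t)\rho(x,t)|\le11L^{-3}.$$

The position of $S$ implies that $\operatorname{Re}h(x)\le0$ and $\operatorname{Re}h(y)\ge(3L/8)/(3601L^2)\ge10^{-4}/L$. With $\rho=\rho(x,y)$, we obtain

$$\frac7L\sqrt{1-\rho^2}\ge|\langle v,u_y-\rho u_x\rangle|\ge\frac{10^{-4}\rho}L-\frac{22}{L^3}.$$

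For $L$ above an absolute constant, this keeps $\rho$ bounded away from $1$. □

The two correlation estimates combine into the main result of this section.

**Theorem 3.1.** *For every finite $P\subset\mathbb R$ and every $x\in\mathbb R$,*

$$\int_{\mathbb R}|K_P(x,t)|\,dt\le C\delta_P(x).$$

*Consequently, $|1-s_P(x)|\le C\delta_P(x)\le C$.*

*Proof.* For $j\ge1$, put $S_j=\{t\in\mathbb R:\delta_P(t)>e^{-j}\}$ and $D_j=\max\{L_1,16\sqrt j\}$. Divide $[x,\infty)$ into consecutive half-open intervals of length $D_j$. List those that meet $S_j$ in increasing order as $I_0,I_1,\dots$.

Given $t\in I_i\cap S_j$, choose one point of $S_j$ in each of $I_{i-2},I_{i-4},\dots$. Together with $t$, these points form a chain with gaps at least $D_j$. Lemmata 3.1 and 3.3 give $\rho(x,t)\le\rho_1^{\lfloor i/2\rfloor}$. The same argument applies to the left of $x$, and so

$$\int_{S_j}\rho(x,t)\,dt\le\frac{4D_j}{1-\rho_1}.$$

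Now $|K_P(x,t)|=\delta_P(x)\delta_P(t)\rho(x,t)$ and $\delta_P\le\sum_je^{1-j}\mathbf 1_{S_j}$. The first claim follows because $\sum_je^{-j}D_j<\infty$. The second follows from $1-s_P(x)=M(r_x)$. □

**Remark 3.1.** If $f=\int g(t)\varphi_t\,dt$ with $g$ bounded, the interpolation error at $x$ is $\int K_P(x,t)g(t)\,dt$. It is therefore at most $C\|g\|_\infty\delta_P(x)$ in absolute value, for every finite $P\subset\mathbb R$.

## 4 Lower Bounds in Fixed Dimension

The simplex in Theorem 2.1 works because many nearly orthogonal Gaussians all influence one point. In fixed dimension there is no room for this, and the influence has to be carried over long distances.

### 4.1 Overview

We start from a sparse grid, whose lines behave almost like independent univariate problems. A cluster of points on a line makes the vectors $u_t$ almost constant along a long segment. One extra point next to a grid point couples two lines that cross there. We use these two devices to connect a root to $N$ leaves along a binary tree, laid out like the H-tree of circuit design. A segment of length $h$ needs a cluster of size proportional to $h^2$. In three dimensions, the total number of points is then $O(N)$.

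Three univariate lemmata are needed, all in the notation of Definition 3.1. The first describes the effect of a cluster.

**Lemma 4.1.** *If $(t-1,t+1)$ contains at least $B\ge100$ points of $P$, then $\|u_{t'}-u_t\|\le16|t'-t|/\sqrt B$ for all $t'\in\mathbb R$.*

The second allows many segments to share one line, however strongly they are correlated.

**Lemma 4.2.** *Let $T\subset\mathbb R$ be finite and let $0<\theta\le1$. Let $\mathcal E$ be a set of ordered pairs $(t,t')$ of neighbouring points of $T$, each satisfying $\|u_{t'}-u_t\|\le\theta$. Then there is $F\in\operatorname{span}\{u_t:t\in T\}$ such that $\langle F,u_t\rangle>0$ for all $t\in T$, and*

$$\|F\|^2\le C|T|,\qquad\Bigg\|\sum_{(t,t')\in\mathcal E}\left(\frac{u_{t'}}{\langle F,u_{t'}\rangle}-\frac{u_t}{\langle F,u_t\rangle}\right)\Bigg\|^2\le C\theta^{3/2}|T|.$$

The third is used at the root and at the leaves.

**Lemma 4.3.** *There are constants $\alpha_0\ne0$, $\beta>0$ and $t_0\in(0,1)$ with the following property. Let $X\subset\Delta\mathbb Z$ be finite with $0\in X$, and let $P=X\cup(X+1)$. As $\Delta\to\infty$, uniformly in $X$ and $t\in X$,*

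$$M(u_t)=\beta+o(1),\qquad\sum_{t'\in X\setminus\{t\}}\rho(t,t')=o(1),\qquad u_0(t_0)=\alpha_0+o(1).$$

The proofs are given in Appendix A.

### 4.2 Choice of the Points

Fix $d\in\{2,3\}$, an integer $q\ge1$ and a spacing $\Delta\ge2$. Put $k=dq$, $N=2^k$ and $X=\Delta\{-2^q,\dots,2^q\}$. Fix also tolerances $\theta_1,\dots,\theta_k\in(0,1]$.

Let $i(l)\in\{1,\dots,d\}$ be congruent to $l$ modulo $d$, and let $e_i$ denote the coordinate vectors. The generations of the tree are

$$Y_0=\{0\},\qquad Y_l=\{p\pm h_le_{i(l)}:p\in Y_{l-1}\},\qquad h_l=\Delta2^{q-\lceil l/d\rceil},\quad1\le l\le k.$$

After $j\ge1$ steps in one direction, the corresponding coordinate is an odd multiple of $\Delta2^{q-j}$. The coordinate thus determines the number of these steps, and it also determines their signs. Hence the sets $Y_l$ are disjoint subsets of $X^d$, and $|Y_l|=2^l$.

Put $Y_{-1}=Y_{k+1}=\emptyset$. For $0\le l\le k+1$, the *lines of level $l$* are the lines in direction $e_{i(l)}$ through the points of $Y_{l-1}\cup Y_l$. Each $p\in Y_l$ is the crossing point of one line of level $l$ and one line of level $l+1$.

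No line has two levels $l<l'$. Otherwise $l'\ge l+2$, and the line would meet both $Y_l$ and $Y_{l'-1}$. Points of these two sets differ in coordinate $i(l+1)$, which is constant on the line.

We parametrize each line $\ell$ by its varying coordinate and choose a set $X_\ell\supset X$ on it.

- At levels $0$ and $k+1$, let $X_\ell=X\cup(X+1)$.
- At a level $1\le l\le k$, add to $X$ any $B_l=\lceil256h_l^2/\theta_l^2\rceil$ points of $(t,t+1)$, for each coordinate $t$ of a point of $Y_{l-1}$ on $\ell$.

Let $P_0$ consist of the grid $X^d$ and all these points.

The space $H$ in dimension $d$ is the tensor product of $d$ univariate spaces. For a univariate $f$, let $J_\ell f$ be the product of $f$, in the direction of $\ell$, and the Gaussians centered at the fixed coordinates of $\ell$. With one summand for each of our lines, define

$$\mathcal H=\bigoplus_\ell V_X^\perp,\qquad\mathcal U=\bigoplus_\ell(V_{X_\ell}\ominus V_X),\qquad Jf=\sum_\ell J_\ell f_\ell.$$

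The range of $J$ is orthogonal to $V_{X^d}$, and $V_{P_0}=V_{X^d}\oplus J\mathcal U$.

Summands of different directions have orthogonal images, because in one tensor factor a vector of $V_X^\perp$ meets a vector of $V_X$. For parallel lines, $\langle J_\ell f,J_{\ell'}g\rangle=e^{-\operatorname{dist}(\ell,\ell')^2/2}\langle f,g\rangle$. Therefore

$$\|J^*J-I\|\le\varepsilon:=\sum_{0\ne j\in\mathbb Z^{d-1}}e^{-\Delta^2\|j\|^2/2}\le Ce^{-\Delta^2/2}.\tag{8}$$

All vectors used below are finite combinations of Gaussians and their derivatives. For such $f\in\mathcal H$ we put $M(f)=\sum_\ell M(f_\ell)=M(Jf)$.

For $p\in Y_l$, let $\ell$ be the line of level $l$ through $p$, and let $t$ be the coordinate of $p$ on it. Let $a_p\in\mathcal H$ be the vector $u_t$ for the set $X_\ell$, placed in the summand $\ell$. Define $b_p$ in the same way from the line of level $l+1$ through $p$.

Finally, let $x$ be the point with coordinate $t_0$ on the line $\ell_0$ of level $0$. It lies in the convex hull of $P_0$. Let $\kappa\in\mathcal H$ be $(I-\Pi_{X_{\ell_0}})\varphi_{t_0}$, placed in the summand $\ell_0$. The vectors $a_p$, $b_p$ and $\kappa$ are orthogonal to $\mathcal U$.

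**Definition 4.1.** *A* coupling *is a space $\mathcal G=\operatorname{span}\{a_p-\tau_pb_p:p\in Y_0\cup\dots\cup Y_k\}$ with real coefficients $\tau_p$. Its* value *is $M((I-\Pi_{\mathcal G})\kappa)$, where $\Pi_{\mathcal G}$ is the orthogonal projection onto $\mathcal G$.*

Every coupling can be realized approximately by ordinary interpolation points.

**Proposition 4.1.** *Let $\varepsilon\le1/2$. For every coupling there is a set $P\supset P_0$ of $|P_0|+2N-1$ distinct points such that $1-s_P(x)$ differs from the value of the coupling by at most $3\varepsilon\sqrt{|P|}$.*

*Proof.* Modulo $V_{P_0}$, the derivatives of $\varphi_p$ with respect to $p$ along the two lines through $p$ are nonzero multiples of $Ja_p$ and $Jb_p$. Hence there is a vector $z_p\ne0$ such that

$$\partial_{z_p}\varphi_p-J(a_p-\tau_pb_p)\in V_{P_0}.$$

For small $\eta>0$, let $P$ consist of $P_0$ and the points $p+\eta z_p$. A basis of $V_P$ is formed by the Gaussians centered in $P_0$ and the quotients $(\varphi_{p+\eta z_p}-\varphi_p)/\eta$. As $\eta\to0$, these vectors keep their masses and converge in $H$ to a linearly independent family spanning

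$$V=V_{X^d}\oplus J\mathcal W,\qquad\mathcal W=\mathcal U\oplus\mathcal G.$$

Thus $1-s_P(x)\to M((I-\Pi_V)\varphi_x)$, where $\Pi_V$ projects onto $V$. Also, inequality (5) passes to $V$ with the constant $\sqrt{|P|}$.

Put $f=(I-\Pi_{\mathcal G})\kappa$. Then $f\perp\mathcal W$, $\|f\|\le1$ and $\varphi_x-Jf\in V$. It follows that $(I-\Pi_V)\varphi_x=Jf-Jw$, where $w\in\mathcal W$ is defined by $Jw=\Pi_VJf$. By (8),

$$\|Jw\|^2=\langle Jf,Jw\rangle=\langle(J^*J-I)f,w\rangle\le\varepsilon\|w\|\le2\varepsilon\|Jw\|.$$

Hence $|M(Jw)|\le2\varepsilon\sqrt{|P|}$, and every sufficiently small $\eta$ gives the claim. □

### 4.3 Choice of the Coupling

We now choose the coefficients $\tau_p$ so that a fixed fraction of the residual at the root is spread over the $N$ leaves.

**Proposition 4.2.** *There are absolute constants $c_1,c_2,\Delta_0>0$ with the following property. If $\Delta\ge\Delta_0$ and $\sum_l\theta_l^{3/4}\le c_1$, then there is a coupling of value at least $c_2\sqrt N-C$, and there is one of value at most $-c_2\sqrt N+C$.*

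*Proof.* Throughout the proof, $o(1)$ refers to $\Delta\to\infty$ and is uniform in all other parameters.

Consider a line of level $l$, where $1\le l\le k$. Let $T$ be the set of coordinates of the points of $Y_{l-1}\cup Y_l$ on it. Distinct parents on the line are at least $4h_l$ apart, so each parent is a neighbour in $T$ of both its children. By Lemma 4.1 and the choice of $B_l$, Lemma 4.2 applies to the parent–child pairs with $\theta=\theta_l$.

Let $F_l$ be $\theta_l^{3/8}2^{-l/2}$ times the sum of the resulting vectors over all lines of level $l$. Put

$$F=a_0+\sum_{l=1}^kF_l+N^{-1/2}\sum_{p\in Y_k}b_p,\qquad\tilde a_p=\frac{a_p}{\langle F,a_p\rangle},\qquad\tilde b_p=\frac{b_p}{\langle F,b_p\rangle}.$$

Different levels are orthogonal in $\mathcal H$. Hence all denominators are positive, and $\tilde a_0=a_0$. Let $\mathcal G$ be the coupling spanned by the vectors $\tilde a_p-\tilde b_p$. Then $F\perp\mathcal G$, and $\mathcal G$ contains

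$$\sum_{l=0}^k2^{-l}\sum_{p\in Y_l}(\tilde a_p-\tilde b_p)=a_0+\sum_{l=1}^kR_l-\bar b,\tag{9}$$

where

$$R_l=2^{-l}\sum_{p\in Y_l}\tilde a_p-2^{1-l}\sum_{p\in Y_{l-1}}\tilde b_p,\qquad\bar b=\frac1N\sum_{p\in Y_k}\tilde b_p.$$

The vector $R_l$ is $2^{-l}$ times the sum of the child-minus-parent differences at level $l$. The sets $T$ at this level contain $3\cdot2^{l-1}$ points in total. Lemma 4.2 and the scaling of $F_l$ therefore give

$$\|F_l\|^2\le C\theta_l^{3/4},\qquad\|R_l\|^2\le C\theta_l^{3/4}.$$

By Lemma 4.3, the last term of $F$ has norm $1+o(1)$. For small $c_1$ and large $\Delta_0$, we thus have $\|F\|\le2$ and $\|\sum_lR_l\|\le1/4$.

Let $g=(I-\Pi_{\mathcal G})a_0$. Since $\langle g,F\rangle=\langle a_0,F\rangle=1$, we have $1/2\le\|g\|\le1$. Taking the inner product of (9) with $g$ yields

$$\langle g,\bar b\rangle\ge\|g\|^2-\tfrac14\|g\|\ge\tfrac18.\tag{10}$$

The component of $g$ at level $k+1$ has the form $\sum_{p\in Y_k}\lambda_pb_p$. Lemma 4.3 gives $\sum_p\lambda_p^2\le1+o(1)$, and so $\sum_p|\lambda_p|\le2\sqrt N$. It also gives $\langle b_p,\bar b\rangle=N^{-1/2}(1+o(1))$ and $M(b_p)=\beta+o(1)$ for $p\in Y_k$. By (10), the mass of this component is

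$$\Lambda=\sqrt N\big(\beta\langle g,\bar b\rangle+o(1)\big)\ge\beta\sqrt N/10,$$

provided that $\Delta_0$ is large.

Put $\alpha=\langle\kappa,a_0\rangle=\alpha_0+o(1)$. The vector $\kappa-\alpha a_0$ is orthogonal to $\mathcal G$, so

$$(I-\Pi_{\mathcal G})\kappa=\kappa-\alpha a_0+\alpha g.$$

The component of this vector at level $0$ is $\kappa-\alpha(1-\|g\|^2)a_0$. Its mass $\Lambda_0$ satisfies $|\Lambda_0|\le C$, by Theorem 3.1 and Lemma 4.3. Let $\Lambda'$ be the total mass of $g$ at levels $1,\dots,k$.

For signs $\sigma',\sigma\in\{-1,1\}$, multiply levels $1,\dots,k$ by $\sigma'$ and level $k+1$ by $\sigma$. This isometry of $\mathcal H$ fixes $\kappa$ and maps $\mathcal G$ onto another coupling. The value of that coupling is $\Lambda_0+\sigma'\alpha\Lambda'+\sigma\alpha\Lambda$. The signs can be chosen to make the last two terms both nonnegative or both nonpositive, which proves the claim. □

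### 4.4 Choice of the Parameters

It remains to balance the tolerances against the number of points.

**Theorem 4.1.** *There are absolute constants $c_0,n_0>0$ such that the following holds for all $n\ge n_0$, $d\ge2$ and $\sigma\in\{-1,1\}$. There are a set $P\subset\mathbb R^d$ of at most $n$ points and a point $x$ in its convex hull with*

$$\sigma\,(s_P(x)-1)\ge\begin{cases}c_0\sqrt n/\log^2n,&d=2,\\ c_0\sqrt n,&d\ge3.\end{cases}$$

*Proof.* An example in $\mathbb R^3$ is also an example in every higher dimension, so let $d\in\{2,3\}$. We have $|X^d|\le27N$ and $h_l\le\Delta2^{(k-l)/d}$. The set in Proposition 4.1 therefore satisfies

$$|P|\le CN+\sum_{l=1}^k2^{l-1}B_l\le C\Delta^2N\sum_{l=1}^k2^{-(k-l)(1-2/d)}\theta_l^{-2}.\tag{11}$$

For $d=3$, take $\theta_l=c_3(k-l+1)^{-2}$, with $c_3$ so small that $\sum_l\theta_l^{3/4}\le c_1$ for every $k$. Then (11) gives $|P|\le C\Delta^2N$. The error in Proposition 4.1 is at most $C\Delta e^{-\Delta^2/2}\sqrt N$. This is less than $c_2\sqrt N/2$ when $\Delta$ is a sufficiently large absolute constant.

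For $d=2$, take $\theta_l=c_3k^{-4/3}$ with $c_3$ small, and take $\Delta=k^{1/6}$. The hypotheses of both propositions hold for large $k$, and (11) gives $|P|\le Ck^4N$. The error is at most $Ck^2e^{-k^{1/3}/2}\sqrt N$, which is $o(\sqrt N)$ as $k\to\infty$.

In both cases, Propositions 4.1 and 4.2 give $\sigma(s_P(x)-1)\ge c_2\sqrt N/3$ for large $k$. Choose the largest $q$ for which the bound on $|P|$ does not exceed $n$. Then $N\ge n/C$ for $d=3$, and $N\ge n/(C\log^4n)$ for $d=2$. □

Theorems 2.1, 3.1 and 4.1 together prove (3).

## 5 Conclusions and Future Research

The data shift in [10] was shown to have a worst-case effect that depends sharply on the dimension. Suppose that the shape parameters are equal. On the line, exact minimization of the shifted model loses at most $C|c|$ in the value of the original model. From dimension three on, the loss can be of order $|c|\sqrt n$, and it cannot be of larger order. In the plane the same holds up to a factor $\log^2n$. The loss occurs at the exact global minimizer of the shifted model, so more accurate curve tracing cannot remove it.

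These are worst-case results, and no numerical experiments were carried out. The sets of Section 4 contain nearly coincident points, and their diameter grows relative to $\gamma$. We do not claim that typical point sets behave in this way. The simplex of Theorem 2.1 has a well-conditioned interpolation matrix, but its dimension grows with $n$.

Two questions remain open. The first is whether a logarithmic factor is necessary in the plane, where every level of our tree uses a comparable number of points. The second is the best constant in Theorem 3.1, for which our proof gives only a very large value.

## A Proofs of Lemmata 3.2, 4.1, 4.2 and 4.3

**Proof of Lemma 3.2.** The claim is trivial for empty $Q$. Let $Q=\{q_1<\dots<q_n\}$ and $r=L/8$. The functions

$$\psi_\lambda(\xi)=(2/\pi)^{1/4}\exp\left(-\xi^2+2\xi\bar\lambda-\bar\lambda^2/2-|\lambda|^2/2\right)$$

have the same inner products in $L^2(\mathbb R)$ as the vectors $\varphi_\lambda$ have in $H$. This is the Bargmann correspondence [15]. Moreover, $|\psi_\lambda|^2$ is the normal density with mean $\operatorname{Re}\lambda$ and variance $1/4$.

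Consider independent Brownian bridges on $[0,1]$, the $i$th running from $q_i$ to $q_i$. By the Karlin–McGregor formula [5], they avoid each other with probability $\det(K(q_i,q_j))$. Condition on this event. By the same formula, their values $\xi_1<\dots<\xi_n$ at time $1/2$ then have a density proportional to $\det(\psi_{q_i}(\xi_j))^2$.

This density is also proportional to $\exp(-2\sum_i(\xi_i-q_i)^2)$ times the probability of avoidance given $\xi$. Each bridge is an affine function of $\xi$ plus a Gaussian process independent of $\xi$, and staying ordered is a convex condition on the paths. Since Gaussian measures are log-concave [1], the probability of avoidance is log-concave in $\xi$. The density $\nu$ of $\xi$ therefore satisfies

$$\nu\left(\tfrac12(\xi+\xi')\right)\ge e^{\|\xi-\xi'\|^2/2}\sqrt{\nu(\xi)\nu(\xi')}.$$

As in [7], the Prékopa–Leindler inequality now gives

$$\Pr(\xi\in S)\Pr(\xi\in S')\le e^{-\operatorname{dist}(S,S')^2}\tag{12}$$

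for Borel sets $S,S'\subset\mathbb R^n$.

The number $\delta_Q(x)^2$ is the ratio of the kernel determinants of $Q\cup\{x\}$ and $Q$. It is thus the probability that one more independent bridge $W$, from $x$ to $x$, avoids the conditioned bridges. If $q_j$ is the last point of $Q$ to the left of $x$, avoidance implies $\xi_j<W(1/2)$. Hence

$$e^{-r^2/2}\le\delta_Q(x)^2\le\Pr(\xi_j\le x+r)+e^{-2r^2}.$$

For large $r$, this and (12) give $\Pr(\xi_j\ge x+2r)\le2e^{-r^2/2}$. The symmetric argument applies at $y$, and a side without points needs no argument. With probability at least $1-4e^{-r^2/2}$, therefore, no $\xi_i$ lies in $D=[x+2r,y-2r]$.

By Andréief's identity, this probability equals

$$\frac{\det\left(\int_{\mathbb R\setminus D}\psi_{q_i}\psi_{q_j}\right)}{\det\left(\int_{\mathbb R}\psi_{q_i}\psi_{q_j}\right)}=\det(I-T),$$

where $T$ is the compression of multiplication by $\mathbf 1_D$ to the span of the $\psi_{q_i}$. Since $0\le T\le I$, it follows that $\|T\|\le4e^{-r^2/2}$.

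Let $f$ be a unit vector in that span, and let $\operatorname{Re}\lambda\in[x+3r,y-3r]$. For large $r$,

$$|\langle f,\psi_\lambda\rangle|\le\|\mathbf 1_Df\|+\|\mathbf 1_{\mathbb R\setminus D}\psi_\lambda\|\le2e^{-r^2/4}+\sqrt2\,e^{-r^2}\le\tfrac12.$$

Thus $1-\delta_Q(\lambda)^2=\|\Pi_Q\varphi_\lambda\|^2\le1/4$. □

**Proof of Lemma 4.1.** By continuity and translation, we may assume that $t=0$ and that $0,t'\notin P$. We may also take $B$ to be an integer. Put $\rho=\rho(0,t')$. The function $f=u_{t'}-\rho u_0$ vanishes on $P\cup\{0\}$. Hence $f=zg$, where $g\in H$ vanishes on $P$. By (6),

$$\|f\|^2=1-\rho^2=\langle f,u_{t'}\rangle=t'\langle g,u_{t'}\rangle\le|t'|\,\|g\|.\tag{13}$$

Let $R=\sqrt B\ge10$. Divide $g^\circ$ by the linear factors of $B$ of its zeros in $(-1,1)$, and apply the maximum principle in $|z|\le R$. For $|z|\le R/10$, this gives

$$|g^\circ(z)|\le\left(e^{1/2}\,\frac{R/10+1}{R-1}\right)^B\|g\|\le2^{-B}\|g\|.$$

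The disc $|z|\le R/10$ thus carries at most a fraction $4^{-B}$ of $\int|g|^2\,dA$. Consequently, $\|f\|=\|zg\|\ge(R/11)\|g\|$, and (13) yields $\|f\|\le11|t'|/R$. Finally, $\rho\ge0$ implies

$$\|u_{t'}-u_0\|^2=2(1-\rho)\le2\|f\|^2\le256|t'|^2/B.\qquad\square$$

**Proof of Lemma 4.2.** Let $t_1=\min T$. Given $t_a$, let $t_{a+1}$ be the first later point of $T$ with $\rho(t_a,t_{a+1})\le1/2$, if there is one. These points divide $T$ into consecutive blocks $T_a$, where $T_a$ begins at $t_a$. Write $n_a=|T_a|$. By construction and Lemma 3.1,

$$\rho(t_a,t)>\tfrac12,\qquad0\le\rho(t,t')\le2^{1-|a-b|},\qquad t\in T_a,\ t'\in T_b.\tag{14}$$

Define

$$\mu_a=\sum_b2^{-|a-b|/16}\sqrt{n_b},\qquad F=\sum_a\mu_au_{t_a}.$$

Then $\mu_a\ge\sqrt{n_a}$ and $\mu_b\le2^{|a-b|/16}\mu_a$. Young's inequality gives $\sum_a\mu_a^2\le C|T|$. By (14), we have $\|F\|^2\le C|T|$ and $\langle F,u_t\rangle\ge\mu_a/2$ for $t\in T_a$.

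Consider a pair $(t,t')\in\mathcal E$ with $t\in T_a$. The point $t'$ lies in the same block or an adjacent one. Hence

$$|\langle F,u_{t'}-u_t\rangle|\le\sum_b\mu_b\min\{\theta,\,4\cdot2^{-|a-b|}\}\le C\theta^{7/8}\sum_b\mu_b2^{-|a-b|/8}\le C\theta^{7/8}\mu_a.$$

Both $\langle F,u_t\rangle$ and $\langle F,u_{t'}\rangle$ are at least $\mu_a/4$. The term $D=u_{t'}/\langle F,u_{t'}\rangle-u_t/\langle F,u_t\rangle$ therefore satisfies $\|D\|\le C\theta^{7/8}/\mu_a$.

Let $D'$ be the term of a pair that starts in $T_b$. Combining the norm bound with (14), we obtain

$$|\langle D,D'\rangle|\le\frac{C\min\{\theta^{7/4},2^{-|a-b|}\}}{\mu_a\mu_b}\le\frac{C\theta^{3/2}\,2^{-|a-b|/7}}{\sqrt{n_an_b}}.$$

At most $2n_a$ pairs start in $T_a$. The squared norm of the sum of all terms is thus at most

$$C\theta^{3/2}\sum_{a,b}2^{-|a-b|/7}\sqrt{n_an_b}\le C\theta^{3/2}|T|.\qquad\square$$

**Proof of Lemma 4.3.** Consider the Gram matrix of the vectors $\varphi_t,\varphi_{t+1},\dot\varphi_t$, $t\in X$. It is the sum of a block diagonal matrix with identical invertible $3\times3$ blocks and a symmetric matrix whose absolute row sums are uniformly $o(1)$.

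Put $g=(I-\Pi_{\{0,1\}})\dot\varphi_0$. The Neumann series for $\mathbf\Phi^{-1}$ shows that

$$g_t:=(I-\Pi_P)\dot\varphi_t=g(\cdot-t)+\sum_{p\in P}\eta_{t,p}\varphi_p,\qquad\sum_p|\eta_{t,p}|=o(1).$$

In particular, $\|g_t\|=\|g\|+o(1)$. Since $\langle g_t,g_{t'}\rangle=\langle g_t,\dot\varphi_{t'}\rangle$, the row sum bounds also give $\sum_{t'\ne t}|\langle g_t,g_{t'}\rangle|=o(1)$. This proves the second assertion.

An odd number of points of $P$ lie to the right of each $t\in X$. Hence $\omega'(t)<0$ and $u_t=-g_t/\|g_t\|$. Furthermore,

$$M(g)=-s_{\{0,1\}}'(0)=-\frac{e^{-1/2}}{1+e^{-1/2}}<0.$$

The first assertion therefore holds with $\beta=-M(g)/\|g\|$. Finally, $g$ is analytic and nonzero, so $g(t_0)\ne0$ for some $t_0\in(0,1)$. The third assertion holds with $\alpha_0=-g(t_0)/\|g\|$. □
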